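\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calH}{{\cal H}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}
\title{How Many Correlators Are Needed for Optimal Detection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bank of $M$ correlators declares a signal present when at least one output exceeds its threshold. We determine how large $M$ must be for such a bank to attain the two Stein exponents of the likelihood ratio test. The signal, observed for $n$ samples in white Gaussian noise, is a known finite-level waveform plus a random, possibly non-Gaussian component of finite positive variance. Suppose first that this component is stationary, ergodic and asymptotically orthogonal to the waveform. Subject to a vanishing miss probability, $e^{nR}$ correlators attain the optimal false-alarm exponent if and only if $R$ is at least the mutual information rate $I$ between the signal and the observations. For $R<I$, we give a formula for the best exponent in terms of the distortion-rate function. It is exact for every such signal at rates at least one bit below $I$, exact at all rates for Gaussian signals, and within half a nat otherwise. Suppose next that the random component is IID. Subject to a vanishing false-alarm probability, the missed-detection exponent of $n^\beta$ correlators equals that of one correlator for $\beta\le1$, is suboptimal for every finite $\beta$, and tends to the optimum as $\beta\to\infty$. We give its exact single-letter value for $\beta<4/3$, and for all $\beta$ in the Gaussian case. Finally, for an IID component and a prescribed positive false-alarm exponent, no bank of sub-exponential size improves on one correlator.
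\end{abstract}

\section{Introduction}

When the signal to be detected is not completely known, the usual receiver in radar, sonar and gravitational-wave astronomy is a bank of correlators. The observations are correlated with many templates, and an alarm is raised if any output is large. The placement of templates is commonly treated as a covering problem \cite{Owen} or as a quantization problem \cite{Allen} on a parameter space of fixed dimension, with the loss in signal-to-noise ratio as the underlying criterion. Such a bank is in general inferior to the likelihood ratio test (LRT); see, e.g., \cite{Yan}. For combinatorial families of signals, a single correlator and the full bank of all possible signals are compared with the LRT in \cite{ABDL}.

A second line of work fixes a simple detector structure and optimizes its error exponents. Merhav \cite{Mer21,Mer22} found the single correlator with the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents when the signal carries non-Gaussian noise of its own. Marciano and Merhav \cite{MM24} added an energy term and allowed non-Gaussian background noise.

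A third line is geometric. The acceptance region of a bank is a polyhedron, and the number of half-spaces needed to approximate a convex set in Gaussian measure is studied in \cite{DNS,DNOS}. There, accuracy is measured under one distribution, whereas detection involves two distributions and exponentially rare events.

This paper asks what lies between the best single correlator and the LRT. We use the model of \cite{Mer22},
\begin{eqnarray}
&&\calH_0:~~Y_t=N_t,\qquad\qquad\qquad t=1,\ldots,n,\\
&&\calH_1:~~Y_t=s_t+Z_t+N_t,\quad~ t=1,\ldots,n,
\end{eqnarray}
where $\{N_t\}$ is white Gaussian noise, $\{s_t\}$ is a known waveform, and $\{Z_t\}$ is the random part of the signal. The likelihood ratio is a convex function of the observations, so sufficiently many correlators imitate the LRT as closely as desired. The questions are how many are needed, and how much is lost with fewer. Templates and thresholds are unrestricted. The main difficulty is in the converses: the half-spaces of a bank may overlap heavily, and then its FA probability is far below the union bound.

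Under the assumptions of Section \ref{prelim}, our results are the following. To our knowledge, no such characterization was previously available, even for Gaussian $\{Z_t\}$.
\begin{enumerate}
\item For stationary ergodic $\{Z_t\}$ and vanishing MD probability, the smallest exponential growth rate of a bank that attains the FA exponent of the LRT is exactly the {\em mutual information rate} $I$ between $\{Z_t\}$ and $\{Y_t\}$. At all rates $R\le I-\ln2$, and at all rates $R<I$ if $\{Z_t\}$ is Gaussian, an optimal bank is a rate-distortion codebook for the {\em noisy} observations. This gives the exact loss relative to the LRT.
\item For independent and identically distributed (IID) $\{Z_t\}$ and vanishing FA probability, the relevant scale is polynomial. Banks of size $n^\beta$ approach the MD exponent of the LRT as $\beta\to\infty$, but no finite $\beta$ attains it. For $1<\beta<4/3$, and for all $\beta>1$ if $Z_t$ is Gaussian, the best exponent is the divergence between the $\beta/(\beta-1)$-sub-Gaussian laws and the law of the observation. It is attained by templates that simply add $O(\log n)$ samples.
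\item For IID $\{Z_t\}$ and a prescribed positive FA exponent, the single correlator of \cite{Mer22} is optimal among all banks of size $e^{o(n)}$. It is also optimal among linear decision trees of depth $o(n)$ and ReLU networks with $o(n)$ units.
\end{enumerate}
For non-Gaussian signals outside the stated ranges we obtain bounds rather than exact values. We also leave open the trade-off in which the bank rate and both exponents are positive.

Section \ref{prelim} contains the definitions and one basic inequality. Sections \ref{secfa} and \ref{secmd} treat the FA and MD exponents, respectively, and Section \ref{secwide} treats the wider class of detectors.

\section{Assumptions and Preliminaries}
\label{prelim}

We normalize the variance of $N_t$ to $1$ and use natural logarithms. Letters without a time index denote vectors of length $n$, and $|\cdot|$ is the Euclidean norm. The standard Gaussian measure on $\reals^n$ is $\gamma$, the scalar standard Gaussian density is $\phi$, and $N'$ is a standard Gaussian vector independent of everything else.

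The waveform takes values in a fixed finite set, each with a positive limiting frequency. These frequencies define a random variable $S$, and $P_s\dfn\bE S^2$. The process $\{Z_t\}$ is stationary, ergodic and independent of $\{N_t\}$, with mean zero and variance $\sigma_Z^2\in(0,\infty)$. We assume that $\ip{s}{Z}/n\to0$ in probability, which is automatic if $\{Z_t\}$ is IID or $\{s_t\}$ is constant. Put
$$V\dfn Z+N,\qquad \sigma_V^2\dfn1+\sigma_Z^2,\qquad P_Y\dfn P_s+\sigma_V^2,\qquad I\dfn\lim_{n\to\infty}\frac1nI(Z;V).$$

A {\em bank of size $M$} decides in favor of $\calH_1$ when $Y$ falls in
\begin{equation}
\calA=\bigcup_{m=1}^MH_m,\qquad H_m=\{y:~\ip{w_m}{y}\ge\theta_m\},\quad w_m\ne0 .
\end{equation}
Up to a null set, its acceptance region is $K=\{y:\ip{w_m}{y}\le\theta_m\mbox{ for all }m\}$. Thus $P_\FA=\gamma(\calA)$ and $P_\MD=P_1(K)$, where $P_1$ is the law of $Y$ under $\calH_1$. Taking suprema over sequences of banks, define
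\begin{eqnarray}
E_\FA(R)&\dfn&\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\ln P_\FA:~M\le e^{nR+o(n)},~P_\MD\to0\Big\},\\
E_\MD(\beta)&\dfn&\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\ln P_\MD:~M\le n^{\beta+o(1)},~P_\FA\to0\Big\}.
\end{eqnarray}

We often write a random vector in place of its law inside a divergence. The data processing inequality gives, for all laws $P,Q$ and every event $B$,
\begin{equation}
\label{dp}
Q(B)\ln\frac1{P(B)}\le D(Q\|P)+\ln2 .
\end{equation}
Hence no detector with $P_\MD\to0$ has an FA exponent above
\begin{equation}
E_\FA^*\dfn\lim_{n\to\infty}\frac1nD(P_1\|\gamma)=\frac{P_s+\sigma_Z^2}2-I .
\end{equation}
For IID $\{Z_t\}$, let $p_s$ be the density of $s+V_1$ at the waveform level $s$. The best MD exponent of any detector with $P_\FA\to0$ is then $E_\MD^*\dfn\bE\{D(\phi\|p_S)\}$. These are the two Stein exponents of the LRT.

\medskip\noindent{\bf The distortion-rate function.}
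Let $d(R)$ be the squared-error distortion-rate function of $\{V_t\}$, with $d(0)\dfn d(0^+)$. It is convex, continuous and non-increasing, and it has the following standard properties \cite{Berger}.
\begin{itemize}
\item[(D1)] Under $\calH_1$, $\bE|Y-\hat Y|^2\ge n\,d(I(Y;\hat Y)/n)$ for every $n$ and every $\hat Y$.
\item[(D2)] There are codebooks $\{c_m\}$ of size $e^{nR+o(n)}$ such that $\min_m|V-c_m|^2\le nd(R)+o(n)$ with probability tending to one.\footnote{To deduce this from the coding theorem for expected distortion, apply a good $k$-block code at each of the $k$ possible offsets and keep the best one. By the ergodic theorem, the distortion averaged over the offsets converges to its mean. Then let $k$ grow slowly.}
\item[(D3)] $d(R)\ge e^{2(I-R)}$ by the Shannon lower bound, and $d(I)=1$, as the reproduction $Z$ shows. By convexity, $d(r)/2+r$ is therefore non-increasing on $[0,I]$.
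\item[(D4)] $d(R+r)\le d(R)e^{-2r}$, as is seen by describing the reproduction error through a Gaussian test channel.
\end{itemize}

\noindent{\bf One correlator.}
For IID $\{Z_t\}$, let $\Lambda(v)=\ln\bE e^{vZ_1}+v^2/2$, possibly infinite, and let $\Lambda^*$ be its Legendre transform. Since $0\le\Lambda^*(x)\le x^2/2$, this transform is continuous. The best MD exponent of one correlator with FA exponent $E_0$, found in \cite{Mer22}, can be written as
\begin{eqnarray}
E_1(E_0)&\dfn&\sup_{w(\cdot)}\Big[\bE\{Sw(S)\}-\sqrt{2E_0\,\bE w^2(S)}-\bE\Lambda(-w(S))\Big]\nonumber\\
&=&\min\big\{\bE\Lambda^*(\mu(S)-S):~\bE\mu^2(S)\le2E_0\big\}.\label{E1}
\end{eqnarray}
The first line is achievable by the Chernoff bound. For $E_0=0$, the threshold $n^{2/3}$ ensures $P_\FA\to0$. The second line follows from the minimax theorem. We will use the following fact.
\begin{itemize}
\item[(T)] For every $x\in\reals$ and $\epsilon>0$, there is a bounded zero-mean $U_1$, independent of $N_1$, such that $D(x+U_1+N_1\|V_1)\le\Lambda^*(x)+\epsilon$.
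\end{itemize}
To see this, restrict the joint law of $(Z_1,N_1)$ to $\{|Z_1|\le T\}$, and tilt it exponentially so that $Z_1+N_1$ has mean $x$. The resulting divergence is the Legendre transform at $x$ of $\ln\bE\{e^{vZ_1};|Z_1|\le T\}+v^2/2$. It decreases to $\Lambda^*(x)$ as $T\to\infty$, as in the proof of Cram\'er's theorem \cite{DZ}.

\medskip\noindent{\bf A comparison inequality.}
A random vector $U$ is {\em $\kappa$-sub-Gaussian} if $\bE e^{\ip vU}\le e^{\kappa|v|^2/2}$ for all $v$. In particular, its mean is zero.

\begin{lemma}
\label{comp}
Let $U$ be $\kappa$-sub-Gaussian, $\kappa>0$, and independent of $N$, and let $\tau=1+\kappa$. If $B$ is a disjoint union of $M$ convex Borel sets, then $\Pr\{U+N\in B\}^\tau\le M^\kappa\gamma(B)$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{comp}.}
Let $C$ be convex with $\gamma(C)>0$. The smooth function $F(x)=\ln\gamma(C-x)$ is concave by Pr\'ekopa's theorem. Let $x_0$ maximize $F(x)-|x|^2/(2\kappa)$, so that $\nabla F(x_0)=x_0/\kappa$. Then
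$$\Pr\{U+N\in C\}=\bE e^{F(U)}\stackrel{\rm(a)}{\le}e^{F(x_0)}\,\bE e^{\ip{x_0}{U-x_0}/\kappa}\stackrel{\rm(b)}{\le}e^{F(x_0)-|x_0|^2/(2\kappa)}\stackrel{\rm(c)}{\le}\gamma(C)^{1/\tau},$$
where (a) is concavity, (b) is sub-Gaussianity, and (c) is H\"older's inequality with exponents $\tau$ and $\tau/\kappa$, applied to $e^{F(x_0)}=\bE\{1_C(N)e^{\ip{x_0}N-|x_0|^2/2}\}$. Now sum over the $M$ sets and use the concavity of $x^{1/\tau}$. $\Box$

\medskip
Every bank's alarm region is a disjoint union of $M$ convex sets, namely $H_m\setminus\bigcup_{j<m}H_j$. For any such union $\calA$, any vector $\mu$ and any $\delta>0$, let $B=\{v\in\calA-\mu:\ip\mu v\le\delta\}$. Then $\gamma(\calA)\ge e^{-|\mu|^2/2-\delta}\gamma(B)$, and Lemma \ref{comp} yields
\begin{equation}
\label{shift}
\ln\frac1{P_\FA}\le\frac{|\mu|^2}2+\delta+\kappa\ln M+\tau\ln\frac1{\Pr\{U+N\in B\}} .
\end{equation}

\section{Optimum Bank for the False-Alarm Exponent}
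\label{secfa}

For $0\le R\le I$, define
\begin{equation}
\Delta(R)\dfn\frac{d(R)-1}2-(I-R).
\end{equation}

\begin{theorem}
\label{thmfa}
Under the assumptions of Section \ref{prelim}, $E_\FA(R)=E_\FA^*$ if and only if $R\ge I$. For $0\le R<I$,
\begin{equation}
\label{fabounds}
\max\left\{\frac{d(R)-1-\ln d(R)}2,~\Delta(R)-\frac12\right\}\le E_\FA^*-E_\FA(R)\le\Delta(R).
\end{equation}
The right inequality is an equality, that is,
\begin{equation}
\label{faexact}
E_\FA(R)=\frac{P_Y-d(R)}2-R,
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $d(R)\ge4$, which holds in particular whenever $R\le I-\ln2$;
\item $\{Z_t\}$ is a Gaussian process.
\end{enumerate}
\end{theorem}

In words, a bank matches the LRT exactly when it is large enough to quantize the observations down to the noise level. With fewer templates, the excess distortion costs $(d(R)-1)/2$, and only $I-R$ is recovered by having fewer opportunities for a false alarm. The waveform contributes $P_s/2$ at every rate and does not affect the loss.

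\medskip\noindent{\em Proof of Theorem \ref{thmfa}.}

\noindent{\bf Direct part.}
Let $R\le I$ and $w_m=s+c_m$, with $\{c_m\}$ as in (D2). Raise an alarm if, for some $m$,
$$\ip{w_m}Y-\frac{|w_m|^2}2\ge n\eta,\qquad\eta\dfn\frac{P_Y-d(R)}2-\epsilon .$$
We may assume $\eta>0$ and discard any zero template. The left side equals $(|Y|^2-|Y-w_m|^2)/2$, and $|Y|^2/n\to P_Y$ in probability under $\calH_1$, so $P_\MD\to0$. Under $\calH_0$, the exponential of the left side has mean one, so $P_\FA\le Me^{-n\eta}$. Hence $E_\FA(R)\ge(P_Y-d(R))/2-R=E_\FA^*-\Delta(R)$. Since $\Delta(I)=0$, every $R\ge I$ attains $E_\FA^*$.

\medskip
For the converses, fix $R<I$ and a sequence of banks with $M\le e^{nR+o(n)}$ and $P_\MD\to0$. Let $Y\sim P_1$. Let $J$ be the smallest $m$ with $Y\in H_m$, and $J=0$ if there is none. Each cell $\{y:J=j\}$ is convex, so $W\dfn\bE\{Y|J\}$ lies in the same cell as $Y$. By (\ref{dp}), every random vector $Y'$ with $\Pr\{Y'\in\calA\}\to1$ bounds the FA exponent by $\liminf D(Y'\|\gamma)/n$. We construct two such vectors.

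\medskip\noindent{\bf Contracting the cells.}
Let $Y'=W+\alpha(Y-W)$ with $0<\alpha\le1$. This vector stays in the cell of $Y$. Therefore $\Pr\{Y'\in\calA\}\to1$, and $J$ is a function of $Y'$. The differential entropies thus satisfy
$$h(Y')=H(J)+h(Y'|J)=h(Y)+n\ln\alpha.$$
Also, $\bE|Y'|^2=\bE|Y|^2-(1-\alpha^2)\bE|Y-W|^2$, and $\bE|Y-W|^2\ge nd(R)-o(n)$ by (D1). Consequently,
$$\frac1nD(Y'\|\gamma)\le E_\FA^*-\frac{(1-\alpha^2)d(R)}2-\ln\alpha+o(1).$$
By (D3), $d(R)>1$. The choice $\alpha^2=1/d(R)$ gives the first lower bound in (\ref{fabounds}), which is strictly positive. This proves that $R\ge I$ is necessary.

\medskip\noindent{\bf Adding fresh noise.}
Let $X_J=W+n^{1/4}w_J/|w_J|$, with $X_0=W$ on $\{J=0\}$, and let $Y'=X_J+N'$. Again $\Pr\{Y'\in\calA\}\to1$. Writing $I(J;Y')=ni$, we have $i\le R+o(1)$ and
$$D(Y'\|\gamma)=\tfrac12\bE|X_J|^2-ni .$$
If $Y\to J\to\hat Y$ is a Markov chain, then $\bE|Y-\hat Y|^2=\bE|Y|^2-\bE|W|^2+\bE|W-\hat Y|^2$. When $\bE|\hat Y|^2=O(n)$, replacing $W$ by $X_J$ changes the right side by $o(n)$. Hence (D1) and data processing give
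\begin{equation}
\label{master}
\frac1nD(Y'\|\gamma)\le\frac{P_Y-d(I(J;\hat Y)/n)}2+\frac{\bE|X_J-\hat Y|^2}{2n}-i+o(1).
\end{equation}
With $\hat Y=Y'$, the right side is $(P_Y-d(i))/2-i+1/2+o(1)$. By (D3), this gives the second lower bound in (\ref{fabounds}).

Next, let $J'$ be a conditionally independent copy of $J$ given $Y'$. Put $I(J;J')=nr$ and $\bar Y=\bE\{Y'|J,J'\}$. Then
\begin{eqnarray}
n(i-r)&\stackrel{\rm(a)}{=}&I(J;Y'|J')~\stackrel{\rm(b)}{\ge}~\tfrac12\bE|\bar Y-X_{J'}|^2\nonumber\\
&\stackrel{\rm(c)}{=}&\tfrac14\bE\big\{|\bar Y-X_J|^2+|\bar Y-X_{J'}|^2\big\}~\ge~\tfrac18\bE|X_J-X_{J'}|^2.\label{bhat}
\end{eqnarray}
Here (a) follows from the Markov chain $J\to Y'\to J'$. Step (b) holds because $Y'$ given $J'$ is a unit-covariance Gaussian centered at $X_{J'}$, and the divergence of any law from such a Gaussian is at least half the squared distance between their means. Step (c) uses the exchangeability of $J$ and $J'$. Inequality (\ref{bhat}) is a form of the Bhattacharyya bound on the entropy of a mixture \cite{KT}.

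Substituting $\hat Y=X_{J'}$ in (\ref{master}), we obtain
\begin{equation}
\label{four}
\frac1nD(Y'\|\gamma)\le\frac{P_Y-d(r)}2-4r+3R+o(1),\qquad r\le R+o(1).
\end{equation}
If $d(R)\ge4$, then (D4) and convexity give $d(r)\ge d(R)+8(R-r)$ for all $r\le R$. So (\ref{four}) is at most $(P_Y-d(R))/2-R+o(1)$, which proves case 1.

\medskip\noindent{\bf Gaussian signals.}
Let $0<R<I$, and let $-2\tau$ be a subgradient of $d$ at $R$. By (D3), $d(R)-d(I)>2(I-R)$, so $\kappa\dfn\tau-1>0$. Let $\lambda_1,\ldots,\lambda_n\ge1$ be the eigenvalues of the covariance matrix of $V$, and put $\lambda_j'=\min\{\lambda_j,\tau\}$. Let $U$ be zero-mean Gaussian, with the same eigenvectors and with eigenvalues $\lambda_j'-1$. It is $\kappa$-sub-Gaussian.

Put $nr=\frac12\sum_j\ln(\lambda_j/\lambda_j')$. Reverse water-filling attains the distortion $\sum_j\lambda_j'$ at this rate, so $\sum_j\lambda_j'\ge nd(r)$. Hence
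$$\frac\tau nD(V\|U+N)=\frac1{2n}\sum_j(\lambda_j-\lambda_j')-\tau r\le\frac{\sigma_V^2-d(r)}2-\tau r\le\frac{\sigma_V^2-d(R)}2-\tau R .$$
Apply (\ref{shift}) with $\mu=s$, choosing $\delta=o(n)$ so that $\Pr\{V\in B\}\to1$. By (\ref{dp}), its last term is at most $\tau D(V\|U+N)+o(n)$. Since $\kappa R-\tau R=-R$, this gives (\ref{faexact}). The case $R=0$ follows by monotonicity and the continuity of $d$. $\Box$

\medskip\noindent{\em Example 1.}
For white Gaussian $\{Z_t\}$, we have $d(R)=\sigma_V^2e^{-2R}$, and so
$$E_\FA(R)=\frac{P_s}2+\frac{\sigma_V^2(1-e^{-2R})}2-R,\qquad0\le R\le\ln\sigma_V .$$
The LRT here combines correlation and energy. To first order in the exponent, replacing its energy term takes $\sigma_V^n$ correlators. $\Box$

\section{Optimum Bank for the Missed-Detection Exponent}
\label{secmd}

From now on, $\{Z_t\}$ is IID. Define the single-letter function
\begin{equation}
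G(\tau)\dfn\bE\Big\{\inf\big\{D(Q\|p_S):~Q\mbox{ is a $\tau$-sub-Gaussian law on }\reals\big\}\Big\},
\end{equation}
and let $\tau_\beta\dfn\beta/(\beta-1)$ for $\beta>1$.

\begin{theorem}
\label{thmmd}
Under the assumptions of Section \ref{prelim}, with $\{Z_t\}$ IID:
\begin{enumerate}
\item For $0\le\beta\le1$, $E_\MD(\beta)=E_1(0)$, the exponent of the best single correlator.
\item For every $\beta>1$, $E_\MD(\beta)\ge G(\tau_\beta)$. Equality holds if $\beta<4/3$, and for all $\beta>1$ if $Z_1$ is Gaussian.
\item $E_\MD(\beta)<E_\MD^*$ for every finite $\beta$, and $E_\MD(\beta)\to E_\MD^*$ as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

A well-designed bank of size $n^\beta$ thus recognizes the observations whose empirical law is not close to being $\tau_\beta$-sub-Gaussian. In the cases of equality, no bank can do better. The converse rests on the following geometric statement, which we prove after the theorem.

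\begin{lemma}
\label{geo}
Let $\beta>1$ and $0<\tau<\tau_\beta$. Let $K$ be the acceptance regions of a sequence of banks with $M\le n^{\beta+o(1)}$ and $P_\FA\to0$. Then $\bE\,\dist^2(X,K)=o(n)$ in each of the following cases:
(i) $\beta<4/3$ and $X$ is $\tau$-sub-Gaussian; (ii) $X=\sqrt\tau N$.
\end{lemma}

\noindent{\em Proof of Theorem \ref{thmmd}.}

\noindent{\bf From distance to exponent.}
Let $X$ have independent components $X_t\sim Q_{s_t}$, where each $Q_s$ is sub-Gaussian. We claim that if $P_\FA\to0$ and $\bE\,\dist^2(X,K)=o(n)$, then
\begin{equation}
\label{d2e}
\limsup_{n\to\infty}-\frac1n\ln P_\MD\le\bE\{D(Q_S\|p_S)\}.
\end{equation}
We may assume that the right side is finite. Let $\Pi$ be the nearest-point projection onto $K$, and fix $\delta\in(0,1)$. The vector $X'=(1-\delta)\Pi(X)+\delta N'$ belongs to $K$ whenever $N'$ does, hence with probability tending to one. Let $Q^\delta=\prod_tq^\delta_{s_t}$ be the law of $(1-\delta)X+\delta N'$. Conditioning on $X$ gives
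$$D(X'\|Q^\delta)\le\frac{\bE\,\dist^2(X,K)}{2\delta^2}=o(n),$$
so $Q^\delta(K)\ge e^{-o(n)}$ by (\ref{dp}).

The density $q_s^\delta$ is bounded, and $|\ln p_s(y)|\le C(1+y^2)$ for some constant $C$, by Jensen's inequality. Thus $\ln(q_s^\delta/p_s)$ has a finite exponential moment of some positive order under $q_s^\delta$. For each $\epsilon>0$, the log-likelihood ratio $\ln(dQ^\delta/dP_1)$ therefore exceeds its mean by $n\epsilon$ only with exponentially small $Q^\delta$-probability. A change of measure now proves (\ref{d2e}) with $q_S^\delta$ in place of $Q_S$. Finally, let $\delta\to0$. We have $h(q_s^\delta)\ge h(Q_s)+\ln(1-\delta)$, and the expectation of $\ln p_s$ converges by dominated convergence. This proves the claim.

\medskip\noindent{\bf Converse parts.}
If $1<\beta<4/3$, then Lemma \ref{geo}(i) and (\ref{d2e}) give $E_\MD(\beta)\le G(\tau)$ for all $\tau<\tau_\beta$. Scaling a $\tau_\beta$-sub-Gaussian variable by a factor that increases to one shows, by the same limiting argument, that $G(\tau)\to G(\tau_\beta)$ as $\tau\uparrow\tau_\beta$.

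If $\beta\le1$, the bound $E_\MD(\beta)\le G(\tau)$ consequently holds for every $\tau$. Fact (T), with $x=-s$, gives $\inf_\tau G(\tau)\le\bE\Lambda^*(-S)=E_1(0)$. One correlator attains this value, so part 1 follows.

If $Z_1$ is Gaussian, the infimum in $G(\tau_\beta)$ is attained by a zero-mean Gaussian law of variance at most $\tau_\beta$. Indeed, a $\tau_\beta$-sub-Gaussian law has mean zero and variance at most $\tau_\beta$, and replacing it by the Gaussian law of the same variance cannot increase its divergence from $p_s$. Lemma \ref{geo}(ii) and (\ref{d2e}) then give the converse for every $\beta>1$.

For the strict inequality in part 3, it suffices to treat $\beta>1$. Define
$$\ell_s(y)\dfn\ln\frac{p_s(y)}{\phi(y)}=\ln\bE e^{(s+Z_1)y-(s+Z_1)^2/2}.$$
This function is strictly convex, so $\bE\{N_1\ell_s'(N_1)\}>0$. Moreover,
$$D(\sqrt\tau N_1\|p_s)\le D(\phi\|p_s)+\frac{\tau-1-\ln\tau}2-(\sqrt\tau-1)\,\bE\{N_1\ell_s'(N_1)\}.$$
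For $\tau$ slightly above $1$, the right side is smaller than $D(\phi\|p_s)$. Apply Lemma \ref{geo}(ii) and (\ref{d2e}) with such a $\tau<\tau_\beta$.

\medskip\noindent{\bf Direct part of 2.}
We test many small random subsets of the samples, an idea used in \cite{DNS} to approximate $\ell_p$ balls. Write $\tau=\tau_\beta$. We build a separate bank on the $n_s$ samples of each waveform level $s$. Their FA probabilities add at most, and their MD probabilities multiply. Fix $s$ and a number $E$ smaller than the corresponding infimum in $G(\tau)$.

The set $\{Q:D(Q\|p_s)\le E\}$ is weakly compact and contains no $\tau$-sub-Gaussian law. By Legendre duality, the Cram\'er function of each of its members is smaller than $x^2/(2\tau)$ at some $x\ne0$. Move $x$ slightly toward zero and apply Cram\'er's lower bound \cite{DZ}. This yields an integer $k$ and $\eta\in(0,1)$ with
\begin{equation}
\label{open}
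Q^{\otimes k}\left\{\frac{y_1+\cdots+y_k}{kx}>1\right\}>\exp\left\{-\frac{(1-\eta)kx^2}{2\tau}\right\}.
\end{equation}
Condition (\ref{open}) defines a weakly open set of laws, so finitely many triples $(x,k,\eta)$ cover the compact set. By Sanov's theorem, the empirical law of the $n_s$ samples satisfies one of these conditions under $\calH_1$, except with probability at most $e^{-n_s(E-o(1))}$.

For each triple, let $b$ be the least multiple of $k$ with $bx^2\ge2\beta\ln n$. Draw $\lfloor n^\beta\rfloor$ independent, uniformly random subsets of $b$ samples. Raise an alarm if the sum over one of them, divided by $bx$, is at least $1$. Each template has FA probability $o(n^{-\beta})$, so $P_\FA\to0$ for every draw.

Now fix observations whose empirical law satisfies (\ref{open}), and draw a subset in $b/k$ successive groups of size $k$. Given the earlier groups, each group is within $O(n^{-1}\ln n)$, in total variation, of $k$ independent draws from the empirical law. So a template fires with probability at least
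$$n^{-(1-\eta)\beta/\tau-o(1)}=n^{-(1-\eta)(\beta-1)-o(1)}.$$
The probability that none fires is at most $\exp\{-n^{1+\eta(\beta-1)-o(1)}\}$, which is super-exponentially small. Hence some draw has MD probability at most $e^{-n_s(E-o(1))}$.

\medskip\noindent{\bf Direct part of 3.}
Fix $\eta>0$. Let $\tilde\ell_s\le\ell_s$ be the maximum of $k$ tangent lines of $\ell_s$, chosen so that $\int p_se^{-\tilde\ell_s}\le e^\eta$. Since $\int p_se^{-\ell_s}=1$, dominated convergence permits this choice, provided that one tangent gives a finite integral. If $s+Z_1$ takes both signs, then $\ell_s$ has a horizontal tangent. Otherwise, the slope of every tangent has the sign of $s+Z_1$, and every tangent will do.

Split the samples into blocks of lengths between $b=\lceil B\ln n\rceil$ and $2b$. Raise an alarm if the average of $\tilde\ell_{s_t}(Y_t)-\bE\ell_{s_t}(N_1)$ over some block is at least $\eta$. A block sum is the maximum of at most $k^{2b}$ affine functions, so this is a bank of size $n^{O(1)}$. Because $\bE e^{\ell_s(N_1)}=1$, the Chernoff bound gives $P_\FA\le ne^{-cb}$ for some $c=c(\eta)>0$. We take $B=2/c$. If there is no alarm, then $\sum_t\tilde\ell_{s_t}(Y_t)\le-n(E_\MD^*-\eta-o(1))$. By Markov's inequality, $P_\MD\le e^{-n(E_\MD^*-2\eta-o(1))}$. $\Box$

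\medskip
It remains to prove Lemma \ref{geo}. In case (i), we cover $\calA$ by new half-spaces for which a union bound is effective. Talagrand's majorizing measure theorem \cite{Tal} provides covers of this kind, but it loses an unspecified constant factor in the thresholds, and here the exact constant is needed. Case (ii) uses Maurey's sampling method, which is applied to localized Gaussian widths in \cite{Bellec}. It also uses the link between Gaussian maxima and nearly orthogonal peaks; cf.\ \cite{DEZ}.

\medskip\noindent{\em Proof of Lemma \ref{geo}(i).}
Since $\tau_\beta>4$, we may increase $\tau$ and assume $\tau\ge4$. We may also assume that $M\ge n$, by repeating templates, and that $\gamma(\calA)\le1/100$. Every $H_m$ is then at distance more than $2$ from the origin. Let $r_0=\sqrt{2\ln M}$. To a half-space $\{y:\ip uy>a\}$, with $|u|=1$ and $a>0$, assign the {\em cost}
$$c(a)\dfn-\ln\big(1-e^{-a^2/(2\tau)}\big)\le(1+2\tau/a^2)\,e^{-a^2/(2\tau)}.$$
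Constants in $O(\cdot)$ depend only on $\tau$.

\medskip\noindent{\bf Step 1: one cheap half-space.}
Let $y_1,\ldots,y_p\in\calA$ have norms in $(r-1,r]$, where $r$ is an integer with $3\le r\le r_0+1$. We claim that for some $(u,a)$, a fraction $f>0$ of these points satisfy $\ip u{y_i}\ge a+r^{-2}$, and
\begin{equation}
\label{cheap}
c(a)\le f\cdot M^{1-1/\tau}e^{O(r_0)} .
\end{equation}
Put $u_i=y_i/|y_i|$ and consider the truncated likelihood ratio
$$\Psi(x)=\frac1p\sum_{i=1}^pe^{r\ip{u_i}x-r^2/2}\,1\{\ip{u_i}x\le r+1\}.$$
The point $ru_i$ lies in any $H_m$ that contains $y_i$. Hence $\bE\{\Psi(N)1_\calA(N)\}\ge\frac12-\Pr\{N_1>1\}>\frac13$, and the Cauchy--Schwarz inequality gives $\bE\Psi^2(N)>11$.

This second moment is an average over pairs $(i,j)$. A pair with $\rho=\ip{u_i}{u_j}<0$ contributes at most $1$. If $\rho\ge0$, bound the indicator for $u_i$ by $\exp\{\frac{r\rho}{1+\rho}(r+1-\ip{u_i}x)\}$, and likewise for $u_j$. The Gaussian integral then shows that the pair contributes at most $e^{\psi(\rho)}$, where
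$$\psi(\rho)=(r^2+2r)\frac\rho{1+\rho},\qquad0\le\psi'(\rho)\le2r^2 .$$
Pairs with $\rho<r^{-2}$ account for at most $e^2<8$ of the average. Divide the other pairs into $r^2$ groups according to $\lfloor r^2\rho\rfloor$. One group accounts for at least $3/r^2$. So for some $\rho\in[r^{-2},1]$, the fraction of pairs with inner product at least $\rho$ is at least $3r^{-2}e^{-2-\psi(\rho)}$.

Consequently, some $u=u_i$ satisfies $\ip u{y_j}\ge(r-1)\rho$ for a fraction $f\ge3r^{-2}e^{-2-\psi(\rho)}$ of the indices $j$. Take $a=(r-2)\rho\ge r^{-2}$, which leaves the required margin. Then
$$\frac{c(a)}f\le\exp\left\{r^2\left[\frac\rho{1+\rho}-\frac{\rho^2}{2\tau}\right]+O(r)\right\}.$$
The derivative of the bracket is $(1+\rho)^{-2}-\rho/\tau$, which is non-negative on $[0,1]$ because $\tau\ge4$. So the bracket is at most $(1-1/\tau)/2$, and (\ref{cheap}) follows.

Apply the claim repeatedly to the points not yet covered. The successive fractions sum to at most $1+\ln p$. Thus all $p$ points are covered, with margin $r^{-2}$, at total cost at most $(1+\ln p)M^{1-1/\tau}e^{O(r_0)}$.

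\medskip\noindent{\bf Step 2: covering $\calA$.}
We select half-spaces in rounds. Let $K'=\bigcap_j\{y:\ip{u_j}y\le a_j\}$ be the set not yet covered, initially $\reals^n$. In each round, for every $m$ with $H_m\cap K'\ne\emptyset$, let $y_m$ be the point of least norm in this closed convex set.

If $|y_m|>r_0$, select the half-space with $u=y_m/|y_m|$ and $a=r_0$. It covers all of $H_m\cap K'$. This happens at most once for each $m$, at total cost $O(M^{1-1/\tau})$. Group the other points $y_m$ according to $\lceil|y_m|\rceil$, and cover each group as in Step 1.

The next point of least norm, $y_m'$, if there is one, satisfies
$$|y_m'|^2\ge|y_m|^2+|y_m'-y_m|^2\ge|y_m|^2+(r_0+1)^{-4}.$$
So after $O(r_0^6)$ rounds, $K'$ is disjoint from $\calA$. We have obtained $K'\subseteq K$ with
\begin{equation}
\label{total}
\sum_jc(a_j)\le M^{1-1/\tau}e^{O(\sqrt{\ln M})}=o(n),
\end{equation}
where the last step uses $\beta(1-1/\tau)<1$.

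\medskip\noindent{\bf Step 3: the distance to $K'$.}
For a vector $k=(k_j)$ of non-negative integers, put $v_k=\sum_jk_ja_ju_j$, and define
$$F_k=\ip{v_k}X-\frac{|v_k|^2}2-\frac12\sum_jk_ja_j^2,\qquad\Xi=\sum_ke^{F_k/\tau}.$$
Sub-Gaussianity gives $\ln\bE\,\Xi\le\sum_jc(a_j)$.

Fix $X$, and let $z$ be $X$ minus its projection onto $K'$. By the optimality conditions, $z=\sum_j\lambda_ja_ju_j$, where $\lambda_j\ge0$ vanishes on inactive constraints. Hence $\ip zX=|z|^2+\sum_j\lambda_ja_j^2$. Let the $k_j$ be independent Poisson variables with means $\lambda_j$. Then $v_k$ has mean $z$ and second moment $|z|^2+\sum_j\lambda_ja_j^2$, so the mean of $F_k$ is exactly $|z|^2/2$. Since every $F_k$ is at most $\tau\ln\Xi$, we get $|z|^2\le2\tau\ln\Xi$. By Jensen's inequality and (\ref{total}),
$$\bE\,\dist^2(X,K)\le\bE|z|^2\le2\tau\sum_jc(a_j)=o(n).\qquad\Box$$

\medskip\noindent{\em Proof of Lemma \ref{geo}(ii).}
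For large $n$, all $\theta_m$ are positive. Let $T=\{\pm w_m/\theta_m\}$ and $g(y)=\max_{\xi\in T}\ip\xi y\ge0$. The symmetric polyhedron $\{g\le1\}\subseteq K$ has Gaussian measure tending to one. Hence $\rho\dfn\max_{\xi\in T}|\xi|\to0$. By the Gaussian Poincar\'e inequality, $\mathrm{Var}\,g(N)\le\rho^2$, and so
\begin{equation}
\label{width}
\bE g(N)\le1+o(1).
\end{equation}

Let $X^*$ be the projection of $X$ onto $\{g\le1\}$, and let $z=X-X^*$. The projection is odd and $1$-Lipschitz. It follows that
\begin{equation}
\label{dom}
\bE f(X^*)\le\bE f(X)\quad\mbox{for every convex }f .
\end{equation}
This is Maurey's stochastic-integral argument \cite{Pisier}. Write $X$ as a Brownian motion $B$ at time $\tau$. Then $X^*=\int_0^\tau\Gamma\,dB$, where $\Gamma$ is a conditional expectation of the Jacobian of the projection and has operator norm at most one. For an independent Brownian motion $B'$, both vectors $X^*\pm\int_0^\tau(\mathrm{Id}-\Gamma\Gamma^T)^{1/2}dB'$ are distributed as $X$, and $X^*$ is their average. In particular, $X^*$ is $\tau$-sub-Gaussian.

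Suppose that $\bE|z|^2\ge cn$ along a subsequence, with $c>0$. Fix $\eta\in(0,1/2)$, and put
$$k=\lceil n^{1-2\eta}\rceil,\qquad L=\lceil n^{1-\eta}\rceil,\qquad\nu=\frac{1-\eta}{\sqrt{2\tau(\beta-1+2\eta)\ln n}} .$$
Let $F$ range over the subspaces spanned by fewer than $k$ elements of $T$. Write $P_F$ and $P_F^\perp$ for the orthogonal projections onto $F$ and its complement. The following hold with probability tending to one.
\begin{itemize}
\item[(E1)] $|z|^2\ge cn/2$ and $g(X)\le\sqrt\tau$.
\item[(E2)] $|P_FX^*|^2=O(k\ln n)$, uniformly in $F$.
\item[(E3)] For every $F$ and all $\xi_1,\ldots,\xi_L\in T$, the vector $u=P_F^\perp(\xi_1+\cdots+\xi_L)$ satisfies $\ip u{X^*}\le(1-\eta)\sqrt L\,|u|/\nu$.
\end{itemize}
Here (E1) follows from $\mathrm{Var}|z|\le\tau$ and $\gamma\{g\le1\}\to1$. Statement (E2) is a sub-Gaussian union bound over $e^{O(k\ln n)}$ subspaces, with a net of at most $5^k$ unit vectors in each. Statement (E3) is also a union bound. Each inequality fails with probability at most $n^{-L(\beta-1+2\eta)}$. The order of the $\xi_i$ is irrelevant, so the number of vectors $u$ is at most
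$$e^{O(k\ln n)}\left(\frac{e(|T|+L)}L\right)^L\le n^{L(\beta-1+\eta+o(1))}.$$

Call $\xi\in T$ {\em active} if $\ip\xi{X^*}=1$. We claim that under (E1)--(E3), for large $n$, there are $k$ active vectors, each at distance more than $\nu$ from the span of its predecessors.

By the optimality conditions, $z=\lambda\bar\xi$, where $\lambda>0$ and $\bar\xi$ is the mean of a probability distribution $\pi$ on the active vectors. Since $|z|^2=\lambda\ip{\bar\xi}{X-X^*}\le\lambda\sqrt\tau$, we have $|\bar\xi|\le\sqrt\tau/|z|=O(n^{-1/2})$. If the claim fails, a greedy selection produces a subspace $F$ such that $|P_F^\perp\xi|\le\nu$ for all active $\xi$. Draw $\xi_1,\ldots,\xi_L$ independently from $\pi$, and form $u$ as in (E3). Then, using (E2),
\begin{eqnarray*}
\bE_\pi\ip u{X^*}&=&L\big(1-\ip{\bar\xi}{P_FX^*}\big)~=~L(1-o(1)),\\
\bE_\pi|u|^2&\le&L\nu^2+L^2|\bar\xi|^2~=~L\nu^2(1+o(1)).
\end{eqnarray*}
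This contradicts the average of (E3) and proves the claim.

Let $\xi_1,\ldots,\xi_k$ now be the vectors given by the claim, and let $x=(1-\eta)\nu\sqrt{2\ln k}$, which is bounded. Given its predecessors, each $\ip{\xi_j}{N'}$ is Gaussian with variance above $\nu^2$. Hence
$$\Pr\Big\{\max_j|\ip{\xi_j}{N'}|\le x\Big\}\le\Pr\{|N_1|\le x/\nu\}^k\to0 .$$
The variables $\max_j\ip{\xi_j}{N'}$ and $\max_j\ip{\xi_j}{-N'}$ have the same mean and have variances at most $\rho^2\to0$. Their mean is therefore at least $x-o(1)$. Since the $\xi_j$ are active and $g\ge0$, every fixed $\epsilon>0$ satisfies
$$1+\sqrt\epsilon\,x-o(1)\le\bE g(X^*+\sqrt\epsilon N')\stackrel{\rm(a)}{\le}\bE g(X+\sqrt\epsilon N')\stackrel{\rm(b)}{\le}\sqrt{\tau+\epsilon}+o(1),$$
where (a) is (\ref{dom}) and (b) is (\ref{width}). Let $n\to\infty$ and then $\eta\to0$, so that $x^2\to x_0^2\dfn1/(\tau(\beta-1))$. The choice $\epsilon=\tau^2x_0^2$ gives $\tau\ge1+\tau x_0^2=\tau_\beta$, a contradiction. $\Box$

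\medskip\noindent{\em Example 2.}
If $Z_1$ is Gaussian, then for every $\beta>1$,
$$E_\MD(\beta)=\frac{P_s}{2\sigma_V^2}+\frac{x-1-\ln x}2,\qquad x=\min\left\{1,\frac{\beta}{(\beta-1)\sigma_V^2}\right\}.$$
A bank thus improves on one correlator exactly when $\beta>1+1/\sigma_Z^2$. $\Box$

\medskip\noindent{\em Example 3.}
Let $s_t\equiv0$, so that one correlator has MD exponent zero, and consider the three non-Gaussian laws used in \cite{Mer22}. If $Z_1$ is uniform on $\{-z_0,z_0\}$ or on $[-z_0,z_0]$, then $V_1$ is $\tau$-sub-Gaussian exactly when $\tau\ge\sigma_V^2$. For the value $z_0=7$ taken there, $E_\MD(\beta)$ is therefore positive exactly when $\beta>50/49$ in the binary case, and exactly when $\beta>52/49$ in the uniform case. If $Z_1$ is Laplacian, then $V_1$ is not sub-Gaussian, and every $\beta>1$ gives a positive exponent. $\Box$

\section{Detectors Based on Convex Partitions}
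\label{secwide}

The polynomial banks of Section \ref{secmd} have FA exponent zero. We now show that their advantage disappears once a positive FA exponent is required. This remains true when the correlator outputs may be combined in more elaborate ways.

\begin{theorem}
\label{thmwide}
Under the assumptions of Section \ref{prelim}, with $\{Z_t\}$ IID, consider detectors whose alarm regions are disjoint unions of $e^{o(n)}$ convex Borel sets. If $P_\FA\le e^{-nE_0+o(n)}$ with $E_0>0$, then
$$\limsup_{n\to\infty}-\frac1n\ln P_\MD\le E_1(E_0).$$
\end{theorem}

This class contains all banks of size $e^{o(n)}$. It contains every procedure that makes $o(n)$ threshold comparisons of adaptively chosen correlations. It also contains every feedforward ReLU network, of any depth, with $o(n)$ units and a thresholded output. Indeed, $k$ units have at most $2^k$ activation patterns, and each pattern defines a convex set on which the output is affine. The single correlator of \cite{Mer22} is optimal among all of them.

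\medskip\noindent{\em Proof of Theorem \ref{thmwide}.}
Fix $\epsilon>0$ and a function $\mu(\cdot)$ with $\bE\mu^2(S)<2E_0$. Let $\mu$ also denote the vector with components $\mu(s_t)$. Let $U$ have independent components, given by (T) with $x=\mu(s_t)-s_t$. They are uniformly bounded and centered, so $U$ is $\kappa$-sub-Gaussian for some $\kappa$ independent of $n$.

Apply (\ref{shift}) with $\delta=n^{2/3}$. Since $\kappa\ln M=o(n)$ and $\lim|\mu|^2/(2n)<E_0$, we obtain $\Pr\{U+N\in B\}\to0$. Also, $\Pr\{\ip\mu{U+N}>\delta\}\to0$. So $\mu+U+N$ lies outside $\calA$ with probability tending to one. By (\ref{dp}),
$$\limsup_{n\to\infty}-\frac1n\ln P_\MD\le\limsup_{n\to\infty}\frac1nD(\mu+U+N\|P_1)\le\bE\Lambda^*(\mu(S)-S)+\epsilon .$$
The theorem follows from (\ref{E1}) and the continuity of $\Lambda^*$. $\Box$

\medskip\noindent{\em Comment 1.}
The contraction argument in the proof of Theorem \ref{thmfa} uses only that the decision is constant on each cell of a partition into convex sets. So, under the assumptions of that theorem, no partition into $e^{nR+o(n)}$ convex cells with $R<I$ attains $E_\FA^*$ with $P_\MD\to0$. In particular, a linear decision tree needs at least $e^{nI-o(n)}$ leaves to do so. The mutual information rate thus measures the geometric complexity of an optimal alarm region, however its hyperplanes are combined.

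\end{document}
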